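\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,urlcolor=black,linkcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{D}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dbar}{\overline{\Delta}}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\kl}{kl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Admissible e-variables in the linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterize the invariant e-variables in the Gaussian linear model that are admissible, in terms of expected utility, among all e-variables. The result covers every set of alternative effect sizes, the log-utility and all power utilities. For the log-utility, and in the presence of a nuisance coefficient, they are the right-Haar Bayes factors for which the closure of the alternative contains the whole segment from zero to each point in the support of the prior. Every other invariant e-variable can be improved at all alternatives by an e-variable that also retains a multiple of any prescribed competitor. For the safe $t$- and $F$-tests we give this improvement explicitly, with only a logarithmic loss against the competitor. When the number of covariates is proportional to the sample size, it attains the optimal growth rate, which can exceed that of every invariant e-variable.
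\end{abstract}

\section{Introduction}

A well-known theorem of \citet{stein1964} states that the best equivariant estimator of a normal variance is inadmissible when the mean is unknown. That estimator is minimax and is a function of the complete sufficient statistic. Reducing a problem by sufficiency and invariance therefore need not exhaust the possibilities for uniform improvement.

This article determines when it does so for e-variables in the linear model. An e-variable is a nonnegative statistic whose mean is at most one throughout the null hypothesis. Its quality is measured by its expected utility under the alternative, most often with the logarithm as utility \citep{grunwald2024safe,ramdas2025hypothesis}. \Citet{deroos2025} proved that conditioning an e-variable on a sufficient statistic never lowers its expected concave utility. They asked for a matching notion of admissibility, and for a characterization of the admissible e-variables in problems that sufficiency does not settle.

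Testing regression coefficients with unknown variance is a basic problem of this kind. The standard e-variables for it are invariant under rescaling the data and shifting the nuisance coefficients. They include the safe $t$-test \citep{grunwald2024safe}, its regression versions \citep{perez2024,lindon2022}, and default Bayes factors \citep{rouder2009}. Theorem~\ref{thm:main} gives a necessary and sufficient condition for an invariant e-variable to be admissible among all e-variables. With at least one nuisance coefficient, the condition is geometric: the e-variable must come from a prior on those effect sizes that can be joined to zero by a segment in the closure of the alternative. Default Bayes factors are thus admissible against an unrestricted alternative, however many covariates there are. Against an alternative with a minimum effect size, no invariant e-variable is admissible.

The improvement can be large. Given \emph{any} e-variable $H$, Theorem~\ref{thm:explicit} provides an explicit e-variable that beats the safe $t$- or $F$-test at every alternative and whose expected log-utility is at most a logarithmic term below that of $H$. Theorem~\ref{thm:rate} uses this to attain the optimal growth rate in high-dimensional regression.

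Admissibility of e-variables has mostly been studied for the pointwise order \citep{ramdas2020admissible,ramdas2025hypothesis,ramdas2026truthful}; see \citet{chugg2025} for post-hoc tests. In our model every e-variable with null mean one is pointwise admissible. The closest result on expected utility is that of \citet{perez2024}, who show that invariant likelihood ratios are worst-case optimal for amenable groups, including the group considered here. In the classical theory, best invariant tests are admissible for a single location or scale parameter \citep{lehmann1953,brown1974} but need not be in higher dimensions \citep{portnoy1971}. \citet{kato2009} and \citet{boisbunon2014} prove analogues of Stein's theorem for predictive densities. We borrow three ideas from this literature. Our admissibility proof uses the method of \citet{blyth1951}, together with the device by which \citet{kiefer1965} remove nuisance means when the variance is bounded. Our improvements follow \citet{stein1964}, \citet{brown1968} and \citet{brewster1974} in using the fitted nuisance mean as information about the variance.

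\section{An admissibility theorem for e-variables}
\subsection{Preliminaries}
\label{sec:prelim}

We call $f:(0,\infty)\to\R$ a \textit{regular utility} if it has a continuous positive derivative and $x^\gamma f'(x)$ is nonincreasing for some $\gamma\in(0,1)$. The logarithm is regular, and so is $x^{1-a}/(1-a)$ for every $a>0$, $a\neq1$. The derivative of a regular utility decreases strictly from $\infty$ to $0$, and we extend $f$ and $f'$ to $[0,\infty]$ by continuity. Writing $f(xh)-f(x)=x\int_1^hf'(xt)\,dt$ shows that
\begin{equation}\label{eq:utility}
f(xh)-f(x)\leq xf'(x)\,u_\gamma(h),\qquad u_\gamma(h)=\frac{h^{1-\gamma}-1}{1-\gamma},\qquad x>0,\ h\geq0.
\end{equation}
Note that $u_\gamma(h)\leq h-1$, with equality only at $h=1$.

Consider mutually absolutely continuous distributions $P_\theta$, with null $\Theta_0$ and alternative $\Theta_1$. Assume that for each $\theta\in\Theta_1$ the supremum of $\E_\theta[E]$ over all e-variables is finite. Then $\E_\theta[f(E)]$ is always defined in $[-\infty,\infty)$. We write $G\succeq E$ if $\E_\theta[f(G)]\geq\E_\theta[f(E)]$ for all $\theta\in\Theta_1$. An e-variable $E$ is \textit{$f$-admissible} if there is no e-variable $G\succeq E$ for which one of these inequalities is strict. The following lemma is proved by a standard argument in Appendix~\ref{proof:complete}.

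\begin{lemma}\label{lem:complete}
Let $f$ be a regular utility. For every e-variable $E$ there is an $f$-admissible $G\succeq E$. If $E$ is $f$-admissible, then every e-variable $G\succeq E$ equals $E$ almost surely.
\end{lemma}

Combined with Theorem~1 of \citet{deroos2025}, this shows that an admissible e-variable equals its Rao-Blackwellization with respect to any sufficient statistic, as those authors required.

Now let $Y\sim\Nor(X_0\beta_0+X_1\beta_1,\sigma^2I_n)$, with $k\geq0$ nuisance coefficients $\beta_0$, with $d\geq1$ tested coefficients $\beta_1$, and with $\sigma$ unknown. We assume that $(X_0,X_1)$ is known and has rank $k+d<n$, and we put $N=n-k$ and $m=N-d$. An orthogonal change of coordinates turns $Y$ into three independent vectors
\[
U\sim\Nor(\sigma\lambda,\sigma^2I_d),\qquad V\sim\Nor(0,\sigma^2I_m),\qquad Z\sim\Nor(\sigma\zeta,\sigma^2I_k).
\]
Here $Z$ represents the projection of $Y$ on the columns of $X_0$, and the \textit{effect size} $\lambda$ is an invertible linear function of $\beta_1/\sigma$. We write $\theta=(\lambda,\zeta,\sigma)$ and test
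\[
\Theta_0=\{\theta:\lambda=0\}\qquad\text{against}\qquad\Theta_1=\{\theta:\lambda\in\Delta\},
\]
where $\Delta$ is an arbitrary nonempty subset of $\R^d\setminus\{0\}$, with closure $\Dbar$. If $\theta$ ranges over a compact set and $\theta'$ has a variance strictly larger than every variance in that set, then
\begin{equation}\label{eq:domination}
P_\theta\leq C\,P_{\theta'}\quad\text{for a single constant }C.
\end{equation}
Taking $\theta'\in\Theta_0$ shows that the assumptions of Lemma~\ref{lem:complete} hold.

We will use the quantities
\[
R=\sqrt{|U|^2+|V|^2},\qquad\rho=\frac UR,\qquad B=\frac{R^2}{R^2+|Z|^2},\qquad r=\frac R\sigma,\qquad\xi=\frac{|Z|}\sigma .
\]
The statistic $B$ is the residual sum of squares under the null divided by $|Y|^2$. It equals one if $k=0$. The null distribution $\nu$ of $\rho$ is rotation invariant and equivalent to Lebesgue measure on the open unit ball $\ball\subset\R^d$. Under $P_\theta$, the pair $(\rho,r)$ is independent of $\xi$ and has distribution
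\begin{equation}\label{eq:joint}
\exp\bigl(r\lambda^\top\rho-|\lambda|^2/2\bigr)\,\nu(d\rho)\,\chi_N(dr),
\end{equation}
where $\chi_N$ is the chi distribution with $N\geq2$ degrees of freedom.

A statistic is \textit{invariant} if it is unchanged by $Y\mapsto cY+X_0b$ for all $c>0$ and $b\in\R^k$, that is, if it is a function of $(U,V)/R$. Its null expectation does not depend on $(\zeta,\sigma)$ and is denoted by $\E_0$. For a $\sigma$-finite measure $\pi$ on $\R^d$, let
\[
T_\pi=\iint\exp\bigl(r\lambda^\top\rho-|\lambda|^2/2\bigr)\,\chi_N(dr)\,\pi(d\lambda).
\]
If $\pi$ is a probability measure, $T_\pi$ is an invariant e-variable. It is the Bayes factor with prior $\pi$ on the effect size and the right Haar prior $d\beta_0\,d\sigma/\sigma$ on the nuisance parameters.

\subsection{Main result}

Define the closed set
\[
\Delta^\star=\begin{cases}\Dbar,&k=0,\\ \{\lambda:\ t\lambda\in\Dbar\text{ for all }t\in[0,1]\},&k\geq1.\end{cases}
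\]

\begin{theorem}\label{thm:main}
Let $f$ be a regular utility and $E$ an invariant e-variable.
\begin{enumerate}
\item[(i)] $E$ is $f$-admissible among all e-variables if and only if
\begin{equation}\label{eq:condition}
\E_0[E]=1\quad\text{and}\quad\frac1{f'(E)}=T_\pi\ \text{ a.s.\ for some $\sigma$-finite measure $\pi$ on }\Delta^\star.
\end{equation}
\item[(ii)] If \eqref{eq:condition} fails, there is a constant $c>0$ with the following property. For every e-variable $H$ there is an e-variable $G\geq cBH$ such that $\E_\theta[f(G)]>\E_\theta[f(E)]$ for all $\theta\in\Theta_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose \eqref{eq:condition} fails. Lemma~\ref{lem:slack} in Appendix~\ref{sec:slack} provides a statistic $G_0\geq0$ and a constant $c_0>0$ such that $G_0$ has finite expected utilities, $G_0\succeq E$, and $\E_\theta[G_0]\leq1-c_0\E_\theta[B]$ on $\Theta_0$. Lemma~\ref{lem:absorb} shows that $\E_\theta[BH]\leq(n+1)\E_\theta[B]$ on $\Theta_0$ for every e-variable $H$. Hence
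\[
G=G_0+\frac{c_0}{2(n+1)}\,B\,(1+H)
\]
is an e-variable. Since $G>G_0$ almost surely, this proves (ii) and the necessity in (i).

Now suppose \eqref{eq:condition} holds, and let $G\succeq E$ be an e-variable. Since $\pi\neq0$, both $T_\pi$ and $E$ are bounded away from zero. Therefore $\Gamma=f(G)-f(E)$ is integrable under every alternative. By \eqref{eq:domination} and dominated convergence, $\theta\mapsto\E_\theta[\Gamma]$ is finite and continuous on the whole model. It is thus nonnegative whenever $\lambda\in\Dbar$.

For $0<\eps\leq1$, Lemma~\ref{lem:priors} in Appendix~\ref{sec:priors} constructs a mixture $Q^\eps$ of distributions with $\lambda\in\Dbar$ and a mixture $P^\eps$ of null distributions. The total mass of $P^\eps$ is at most $2/\eps$, we have $P^\eps\geq P^1\neq0$, and
\[
dQ^\eps=J_\eps T_\pi\,dP^\eps,\qquad|\log J_\eps|\leq C\eps.
\]
Put $h=G/E$. By \eqref{eq:utility} and \eqref{eq:condition}, $T_\pi\Gamma\leq Eu_\gamma(h)\leq G$. So $\Gamma^+$ is $Q^\eps$-integrable, and Fubini's theorem gives
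\[
0\leq\int\Gamma\,dQ^\eps\leq\int J_\eps E\,u_\gamma(h)\,dP^\eps .
\]
We also have $\int E(h-1)\,dP^\eps\leq0$, because $G$ is an e-variable and $\E_0[E]=1$. Let
\[
w(J)=\sup_{x\geq0}\{Ju_\gamma(x)-(x-1)\}=1+\frac{\gamma J^{1/\gamma}-J}{1-\gamma}.
\]
As $w(1)=w'(1)=0$, we have $w(J_\eps)=O(\eps^2)$ uniformly in the data. The function $E\{h-1-J_\eps u_\gamma(h)+w(J_\eps)\}$ is nonnegative, so its $P^1$-integral is at most its $P^\eps$-integral. Consequently,
\[
\int E\{h-1-J_\eps u_\gamma(h)+w(J_\eps)\}\,dP^1\leq\int E\,w(J_\eps)\,dP^\eps=O(\eps).
\]
Fatou's lemma yields $\int E\{h-1-u_\gamma(h)\}\,dP^1=0$. Hence $h=1$ almost surely.
\end{proof}

The segments in $\Delta^\star$ arise as follows. Perturbing $E$ by functions of $\rho$ shows that $1/f'(E)$ must be a mixture, over $\lambda\in\Dbar$, of the functions $\int e^{r\lambda^\top\rho}\chi_N(dr)$. When $k\geq1$ we may also multiply the perturbation by $(R/|Z|)^s$ for a small $s>0$. This forces a second representation over $\Dbar$, with $\chi_{N+s}$ in place of $\chi_N$. A $\chi_N$ variable is a $\chi_{N+s}$ variable times an independent factor with support $[0,1]$. The second mixing measure is therefore the first one spread along the segments to the origin.

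For the log-utility we have $1/f'(E)=E$, and the theorem takes a simple form.

\begin{corollary}\label{cor:log}
The log-admissible invariant e-variables are, up to null sets, exactly the Bayes factors $T_\pi$ with $\pi$ a probability measure on $\Delta^\star$. If $k\geq1$ and $0\notin\Dbar$, then no invariant e-variable is admissible for any regular utility.
\end{corollary}

\begin{example}\label{ex:t}
Let $d=1$. The one-sample $t$-test has $k=0$, so every prior on $\Dbar$ gives a log-admissible Bayes factor. The two-sample $t$-test has $k=1$. Against $\Delta=\R\setminus\{0\}$ every $T_\pi$ is again log-admissible, including those with Gaussian and Cauchy priors. Against $\Delta=(0,1]\cup[2,\infty)$ the log-admissible ones are those with $\pi([0,1])=1$. Against $\Delta=[\lambda_1,\infty)$ there are none, however small $\lambda_1>0$ is.
\end{example}

\begin{remark}
Nuisance coefficients alone do not cause inadmissibility. When testing one fixed variance against another, \citet[Section~3.2]{deroos2025} obtain an e-variable that is a Bayes factor for two proper priors. It uniquely maximizes an averaged log-utility, so it is log-admissible for every number of covariates.
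\end{remark}

\subsection{The log-utility}
\label{sec:log}

We now make Theorem~\ref{thm:main}(ii) explicit for the two usual alternatives with a minimum effect size $\lambda_1>0$:
\begin{itemize}
\item the one-sided $t$-test, with $d=1$, $\Delta=[\lambda_1,\infty)$ and $A=\rho$;
\item the $F$-test, with $\Delta=\{\lambda:|\lambda|\geq\lambda_1\}$ and $A=|\rho|$. For $d=1$ this is the two-sided $t$-test.
\end{itemize}
In each case $A$ is an increasing function of the classical test statistic. Fix $\theta_1\in\Theta_1$ with $|\lambda|=\lambda_1$, $\zeta=0$ and $\sigma=1$. The \textit{safe test} uses the likelihood ratio $T$ of $A$ between $\theta_1$ and the null. It equals $T_\pi$ with $\pi$ uniform on $\{\lambda\in\Delta:|\lambda|=\lambda_1\}$. Define
\[
\widetilde T=T\,\frac{\E_{\theta_1}[B\mid A]}{\E_{\theta_1}[B]},\qquad\eta=\left(\frac{mk\lambda_1^2}{(n+1+\lambda_1^2)^4}\right)^2.
\]
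Like $T$, the statistic $\widetilde T$ is a function of $A$ with null mean one.

\begin{theorem}\label{thm:explicit}
Let $k\geq1$ and let $H$ be any e-variable. Then
\begin{equation}\label{eq:G}
G=(1-B)\,T+B\left((1-\eta)\,\widetilde T+\frac{\eta}{n+1}\,H\right)
\end{equation}
is an e-variable, and for every $\theta\in\Theta_1$,
\begin{align}
\E_\theta[\log G]&\geq\E_\theta[\log T]+6\eta\,\E_\theta[B],\label{eq:beats-T}\\
\E_\theta[\log G]&\geq\E_\theta[\log H]-\log\frac{(n+1)(n+|\zeta|^2)}{\eta}.\label{eq:matches-H}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{proof:explicit}. A large value of $B$ suggests that $R/\sigma$ is large, and by \eqref{eq:joint} the statistic $A$ is then more informative than $T$ assumes. Moving to the more aggressive bet $\widetilde T$ produces a gain, and part of that gain pays for a stake in $H$.

\begin{remark}
The plain average $(T+H)/2$ is within $\log2$ of both $T$ and $H$, but it can be worse than $T$. Theorem~\ref{thm:explicit} achieves \eqref{eq:matches-H} with no loss against $T$ at any alternative. By Theorem~\ref{thm:main}, $T$ admits no such improvement when $k=0$. The origin plays a special role in $B$, and it can be moved to any guess $b$ for $\beta_0$ by working with $Y-X_0b$.
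\end{remark}

\section{Applications}
\subsection{Setup}

We give two applications, both in the setting of Section~\ref{sec:log}. The first concerns e-variables that maximize $\inf_{\theta\in\Theta_1}\E_\theta[\log E]$, which are called growth-rate optimal in the worst case, or GROW \citep{grunwald2024safe}. The second determines how much can be gained over the safe test when there are many covariates.

\subsection{GROW e-variables for the \texorpdfstring{$t$- and $F$-tests}{t- and F-tests}}

The main theoretical support for $T$ is that it is GROW \citep{perez2024}. Our results show that a single nuisance coefficient changes how much this property determines.

\begin{corollary}\label{cor:grow}
If $k=0$, then $T$ is the only GROW e-variable, up to null sets. If $k\geq1$, then log-admissible GROW e-variables exist and none of them is invariant. Moreover, for $k\geq1$ and every e-variable $H$, one of them satisfies both \eqref{eq:beats-T} and \eqref{eq:matches-H}.
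\end{corollary}

\begin{proof}
The distributions of $A$ have monotone likelihood ratio in $|\lambda|$, so $\E_\theta[\log T]$ is smallest at $|\lambda|=\lambda_1$. Let $k=0$. An e-variable whose worst case is at least that of $T$ is at least as good as $T$ throughout the smaller alternative $\{\lambda\in\Delta:|\lambda|=\lambda_1\}$. It equals $T$ by Corollary~\ref{cor:log} and Lemma~\ref{lem:complete}, applied to that alternative.

Let $k\geq1$. For completeness we check that $T$ is still GROW. Suppose $\E_\theta[\log E]\geq v$ on $\Theta_1$, and let $E_j(U,V)$ be the integral of $E(U,V,z)$ over $z\sim\Nor(0,jI_k)$. For $\sigma^2\leq j$, this distribution is a mixture of the $\Nor(\sigma\zeta,\sigma^2I_k)$. For such $\sigma$, therefore, $E_j$ has null mean at most one and, by Jensen's inequality, expected logarithm at least $v$ under the alternative. As in the proof of Lemma~\ref{lem:complete}, convex combinations of the $E_j$ converge to an e-variable for the problem with $k=0$ whose worst case is at least $v$. So $v$ is at most the worst case of $T$. The claims now follow from Theorem~\ref{thm:explicit}, Lemma~\ref{lem:complete} and Corollary~\ref{cor:log}.
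\end{proof}

\subsection{Regression with many covariates}

Let $p_A$ be the classical p-value of the $t$- or $F$-test. Let $p_B$ be the upper tail probability of the $\Beta(N/2,k/2)$ distribution at $B$. Under the null, $p_A$ is uniform and independent of $p_B$, and $p_B$ is uniform or stochastically larger. Applying the calibrator $p\mapsto n^{-1}p^{1/n-1}$ \citep{vovk2021} to each shows that
\begin{equation}\label{eq:H}
H=n^{-2}(p_A\,p_B)^{1/n-1}
\end{equation}
is an e-variable. Let $G_n$ be the e-variable \eqref{eq:G} with this choice of $H$.

Let $n\to\infty$ with $d$ fixed, $k/n\to\alpha\in(0,1)$, and $\lambda_1$ bounded away from zero. Consider alternatives $\theta_n=(\lambda_n,\zeta_n,\sigma_n)$ with $|\lambda_n|^2/n\to\delta^2\in(0,\infty)$ and $|\zeta_n|^2/n\to z^2\in[0,\infty)$. Put
\[
v=1+\frac{\delta^2}{1-\alpha},\qquad\tau=1+\frac{z^2}\alpha,\qquad\bar v=(1-\alpha)v+\alpha\tau,
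\]
and define
\[
I_{\mathrm{inv}}=\frac{1-\alpha}2\log v,\qquad
I=\begin{cases}\frac12\log\bar v-\frac\alpha2\log\tau,&\tau<v,\\ I_{\mathrm{inv}},&\tau\geq v.\end{cases}
\]
By strict concavity of the logarithm, $I>I_{\mathrm{inv}}$ whenever $\tau<v$.

\begin{theorem}\label{thm:rate}
Along every such sequence of alternatives:
\begin{enumerate}
\item[(i)] $n^{-1}\E_{\theta_n}[\log G_n]\to I$;
\item[(ii)] all invariant e-variables $E_n$ satisfy $\limsup_n n^{-1}\E_{\theta_n}[\log E_n]\leq I_{\mathrm{inv}}$;
\item[(iii)] all e-variables $E_n$ satisfy
\[
\limsup_{n\to\infty}\ \frac1n\inf_{|\zeta|=|\zeta_n|}\E_{(\lambda_n,\zeta,\sigma_n)}[\log E_n]\leq I,
\]
and if $z=0$ they also satisfy $\limsup_n n^{-1}\E_{\theta_n}[\log E_n]\leq I=\frac12\log(1+\delta^2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof:rate}. Thus $G_n$ improves on the safe test at every sample size and every alternative. Without knowing $\delta$ or $z$, it also attains the best rate that can be guaranteed over all directions of $\zeta$.

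\begin{example}
Take $\alpha=1/2$, $\delta=1$ and $z=0$, so that half of the degrees of freedom go to covariates that turn out to be irrelevant. An invariant e-variable gains at most $\frac14\log3\approx0.275$ nats per observation, even if it is tuned to the true effect size. The e-variable $G_n$ gains $\frac12\log2\approx0.347$ nats per observation.
\end{example}

\section{Discussion}

Theorem~\ref{thm:main} answers the admissibility question of \citet{deroos2025} for the invariant e-variables of the linear model. Sufficiency and invariance reduce these to functions of $\rho$, and the geometry of the alternative decides which functions cannot be improved further. Three limitations should be noted. First, we have not described the admissible e-variables that are not invariant. In particular, we do not claim that \eqref{eq:G} is admissible, and the admissible improvement supplied by Lemma~\ref{lem:complete} is not explicit. Second, the gain guaranteed by \eqref{eq:beats-T} is small, and the gain in rate in Theorem~\ref{thm:rate} requires many covariates. Third, our results are for a fixed sample size. The improved e-variables may be multiplied across independent studies, and their gains then add up, but we have not shown that they form an e-process within a study. Whether the safe $t$-test can be improved under optional stopping remains open.

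{\small
\begin{thebibliography}{99}

\bibitem[Blyth(1951)]{blyth1951}
C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42, 1951.

\bibitem[Boisbunon and Maruyama(2014)]{boisbunon2014}
A.~Boisbunon and Y.~Maruyama. Inadmissibility of the best equivariant predictive density in the unknown variance case. \emph{Biometrika}, 101:733--740, 2014.

\bibitem[Brewster and Zidek(1974)]{brewster1974}
J.~F. Brewster and J.~V. Zidek. Improving on equivariant estimators. \emph{Ann. Statist.}, 2:21--38, 1974.

\bibitem[Brown(1968)]{brown1968}
L.~D. Brown. Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. \emph{Ann. Math. Statist.}, 39:29--48, 1968.

\bibitem[Brown and Fox(1974)]{brown1974}
L.~D. Brown and M.~Fox. Admissibility in statistical problems involving a location or scale parameter. \emph{Ann. Statist.}, 2:807--814, 1974.

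\bibitem[Chugg et~al.(2025)]{chugg2025}
B.~Chugg, T.~Lardy, A.~Ramdas, and P.~Gr\"unwald. On admissibility in post-hoc hypothesis testing. arXiv:2508.00770, 2025.

\bibitem[Delbaen and Schachermayer(1994)]{delbaen1994}
F.~Delbaen and W.~Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.}, 300:463--520, 1994.

\bibitem[Gr\"unwald et~al.(2024)]{grunwald2024safe}
P.~Gr\"unwald, R.~de~Heide, and W.~Koolen. Safe testing. \emph{J. R. Statist. Soc. B}, 86:1091--1128, 2024.

\bibitem[Kato(2009)]{kato2009}
K.~Kato. Improved prediction for a multivariate normal distribution with unknown mean and variance. \emph{Ann. Inst. Statist. Math.}, 61:531--542, 2009.

\bibitem[Kiefer and Schwartz(1965)]{kiefer1965}
J.~Kiefer and R.~Schwartz. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.}, 36:747--770, 1965.

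\bibitem[Lehmann and Stein(1953)]{lehmann1953}
E.~L. Lehmann and C.~M. Stein. The admissibility of certain invariant statistical tests involving a translation parameter. \emph{Ann. Math. Statist.}, 24:473--479, 1953.

\bibitem[Lindon et~al.(2022)]{lindon2022}
M.~Lindon, D.~W. Ham, M.~Tingley, and I.~Bojinov. Anytime-valid linear models and regression adjusted causal inference in randomized experiments. arXiv:2210.08589, 2022.

\bibitem[P\'erez-Ortiz et~al.(2024)]{perez2024}
M.~F. P\'erez-Ortiz, T.~Lardy, R.~de~Heide, and P.~Gr\"unwald. E-statistics, group invariance and anytime-valid testing. \emph{Ann. Statist.}, 52:1410--1432, 2024.

\bibitem[Portnoy and Stein(1971)]{portnoy1971}
S.~Portnoy and C.~Stein. Inadmissibility of the best invariant test in three or more dimensions. \emph{Ann. Math. Statist.}, 42:799--801, 1971.

\bibitem[Ramdas(2026)]{ramdas2026truthful}
A.~Ramdas. Truthful and admissible principal--agent testing with nuisance parameters. arXiv:2610.41283, 2026.

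\bibitem[Ramdas and Wang(2025)]{ramdas2025hypothesis}
A.~Ramdas and R.~Wang. Hypothesis testing with e-values. \emph{Foundations and Trends in Statistics}, 1:1--390, 2025.

\bibitem[Ramdas et~al.(2020)]{ramdas2020admissible}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.

\bibitem[de~Roos et~al.(2025)]{deroos2025}
D.~de~Roos, B.~Chugg, P.~Gr\"unwald, and A.~Ramdas. Rao-Blackwellized e-variables. arXiv:2512.16759, 2025. Published in \emph{Biometrika}.

\bibitem[Rouder et~al.(2009)]{rouder2009}
J.~N. Rouder, P.~L. Speckman, D.~Sun, R.~D. Morey, and G.~Iverson. Bayesian $t$ tests for accepting and rejecting the null hypothesis. \emph{Psychon. Bull. Rev.}, 16:225--237, 2009.

\bibitem[Stein(1964)]{stein1964}
C.~Stein. Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.}, 16:155--160, 1964.

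\bibitem[Vovk and Wang(2021)]{vovk2021}
V.~Vovk and R.~Wang. E-values: calibration, combination and applications. \emph{Ann. Statist.}, 49:1736--1754, 2021.

\end{thebibliography}
}

\appendix

\section*{Appendix}
Appendix~\ref{sec:mixtures} studies the mixtures that occur in Theorem~\ref{thm:main}. Appendices~\ref{sec:slack} and~\ref{sec:priors} supply the lemmas for the two directions of that theorem. Lemma~\ref{lem:complete} and Theorems~\ref{thm:explicit} and~\ref{thm:rate} are proved in Appendix~\ref{sec:omitted}. Constants denoted by $C$ may change from line to line.

\section{Mixture representations}
\label{sec:mixtures}

For $s>-N$ and a $\sigma$-finite measure $\mu$ on $\R^d$, define
\[
\kappa_s(x)=\int r^se^{rx}\,\chi_N(dr),\qquad K^s_\mu(\rho)=\int\kappa_s(\lambda^\top\rho)\,\mu(d\lambda).
\]
Then $T_\pi=K^0_\mu$ with $\mu(d\lambda)=e^{-|\lambda|^2/2}\pi(d\lambda)$. The function $\log\kappa_s$ is increasing and convex, and its derivative $c_s$ at zero is positive. Hence
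\begin{equation}\label{eq:growth}
\kappa_s(y)\geq e^{c_s(y-x)}\kappa_s(x),\qquad0\leq x\leq y.
\end{equation}
In this appendix and the next, ``a.e.'' refers to $\nu$.

\begin{lemma}\label{lem:mixtures}
Let $s\geq0$.
\begin{enumerate}
\item[(a)] If $K^s_\mu$ is finite a.e., then $\int\kappa_s(b|\lambda|)\,\mu(d\lambda)<\infty$ for all $b\in[0,1)$. Moreover, $K^s_\mu$ is continuous on $\ball$ and determines $\mu$.
\item[(b)] If $\mu_j$ are finitely supported measures on $\Dbar$ and $K^s_{\mu_j}$ converges a.e.\ to a finite limit, then the limit is a.e.\ equal to $K^s_\mu$ for a finite measure $\mu$ on $\Dbar$.
\item[(c)] If $s>0$ and $\mu$ is finite, then $K^0_\mu=K^s_{\mu'}$ for a finite measure $\mu'$ whose support contains $t\lambda$ for every $t\in[0,1]$ and every $\lambda$ in the support of $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
A set of full $\nu$-measure is dense in $\ball$. Given $b<1$, it therefore contains finitely many points $\rho_i$ whose convex hull contains the ball of radius $b$. For every $\lambda$ we then have $\max_i\lambda^\top\rho_i\geq b|\lambda|$, so that
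\begin{equation}\label{eq:net}
\int\kappa_s(b|\lambda|)\,\mu(d\lambda)\leq\sum_iK^s_\mu(\rho_i)\quad\text{for every }\mu.
\end{equation}

(a) The first claim follows from \eqref{eq:net}, and continuity follows by dominated convergence. All Taylor coefficients of $\kappa_s$ are positive, and the first claim justifies termwise integration. The Taylor series of $K^s_\mu$ at zero thus determines all moments of $\mu$. By \eqref{eq:growth}, $\mu$ has an exponential moment, so its moments determine it.

(b) By \eqref{eq:net}, $\sup_j\int\kappa_s(b|\lambda|)\,\mu_j(d\lambda)<\infty$ for each $b<1$. The $\mu_j$ are therefore bounded in mass and tight, and a subsequence converges weakly to a measure $\mu$ on $\Dbar$. If $|\rho|<b<1$, then $\kappa_s(\lambda^\top\rho)/\kappa_s(b|\lambda|)\to0$ as $|\lambda|\to\infty$, by \eqref{eq:growth}. So $\lambda\mapsto\kappa_s(\lambda^\top\rho)$ is uniformly integrable, and $K^s_{\mu_j}(\rho)\to K^s_\mu(\rho)$ along the subsequence.

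(c) We have $r^s\chi_N(dr)=\kappa_s(0)\chi_{N+s}(dr)$. If $r\sim\chi_{N+s}$ and $\omega\sim\Beta(N/2,s/2)$ are independent, then $\sqrt\omega\,r\sim\chi_N$. Hence $\kappa_0(x)=\E[\kappa_s(\sqrt\omega\,x)]/\kappa_s(0)$. Take for $\mu'$ the image of $\kappa_s(0)^{-1}\Beta(N/2,s/2)\otimes\mu$ under $(\omega,\lambda)\mapsto\sqrt\omega\,\lambda$.
\end{proof}

\begin{lemma}\label{lem:separation}
Let $s\geq0$ and let $S\geq0$ be a measurable function on $\ball$. Let $D_1\subset D_2\subset\cdots$ be Borel sets with $\nu(D_j)\to1$, on each of which $S$ is bounded. Suppose that $S$ is not a.e.\ equal to $K^s_\mu$ for any finite measure $\mu$ on $\Dbar$. Then there is a bounded function $\phi$, vanishing outside some $D_j$, such that
\[
\int\phi S\,d\nu<0\qquad\text{and}\qquad\E_\theta[\phi(\rho)\,r^s]\geq0\quad\text{whenever }\lambda\in\Dbar.
\]
\end{lemma}

\begin{proof}
Consider the closed convex cone in $L^1(D_j,\nu)$ generated by the functions $\rho\mapsto\kappa_s(\lambda^\top\rho)$, $\lambda\in\Dbar$. If it contained $S$ for every $j$, there would be finitely supported $\mu_j$ on $\Dbar$ with $\int_{D_j}|K^s_{\mu_j}-S|\,d\nu\leq2^{-j}$. Then $K^s_{\mu_j}\to S$ a.e., which Lemma~\ref{lem:mixtures}(b) rules out. For some $j$, the Hahn--Banach theorem therefore gives $\phi\in L^\infty(D_j,\nu)$ with $\int\phi S\,d\nu<0$ and $\int\phi(\rho)\kappa_s(\lambda^\top\rho)\,\nu(d\rho)\geq0$ on $\Dbar$. By \eqref{eq:joint}, the last integral equals $e^{|\lambda|^2/2}\E_\theta[\phi(\rho)r^s]$.
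\end{proof}

\section{Improving an invariant e-variable}
\label{sec:slack}

\begin{lemma}\label{lem:slack}
Let $f$ be a regular utility and $E$ an invariant e-variable for which \eqref{eq:condition} fails. Then there are a statistic $G_0\geq0$ and a constant $c_0>0$ such that $\E_\theta[G_0]\leq1-c_0\E_\theta[B]$ for all $\theta\in\Theta_0$, while $\E_\theta[f(G_0)]$ is finite and at least $\E_\theta[f(E)]$ for all $\theta\in\Theta_1$.
\end{lemma}

\begin{proof}
Let $\psi:(-\infty,f(\infty))\to[0,\infty)$ be the inverse of $f$, extended by zero below $f(0)$ if $f(0)$ is finite. Since $f'(0)=\infty$, the function $\psi$ is continuously differentiable. It satisfies $\psi'(f(x))=1/f'(x)$ and $f(\psi(y))\geq y$. As $B\leq1$, an invariant $G_0$ meets the requirement on $\Theta_0$ as soon as $\E_0[G_0]<1$. We proceed in three steps.

\medskip\noindent\textit{Step 1: reduction to functions of $\rho$.}
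The likelihood ratio of $(U,V)/R$ between $\theta$ and the null is $e^{-|\lambda|^2/2}\kappa_0(\lambda^\top\rho)$, which is bounded above and away from zero. So $\E_\theta[f(E)]$ is finite either for all $\theta$ or for none. In the latter case take $G_0=1/2$. Otherwise consider $G_0=\psi(\E_0[f(E)\mid\rho])$. Since the likelihood ratio depends only on $\rho$, the statistics $G_0$ and $E$ have the same expected utility under every $\theta$. By Jensen's inequality $G_0\leq\E_0[E\mid\rho]$, and by strict concavity equality holds almost surely only if $E$ is a function of $\rho$. We are therefore done unless $E$ is a function of $\rho$ with $\E_0[E]=1$. Assume this from now on, and put $S=1/f'(E)$.

\medskip\noindent\textit{Step 2: invariant perturbations.}
Suppose $S$ is not of the form $K^0_\mu$ with $\mu$ a finite measure on $\Dbar$. Apply Lemma~\ref{lem:separation} with $s=0$ and $D_j=\{f(E)\geq-j,\ E\leq j\}$, and put $G_0=\psi(f(E)+\eps\phi)$. On $D_j$, the values of $f(E)$ lie in a compact subset of the domain of $\psi$. For small $\eps>0$, the statistic $G_0$ is thus well defined and
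\[
\E_0[G_0]=1+\eps\int\phi S\,d\nu+o(\eps)<1.
\]
Also $\E_\theta[f(G_0)]\geq\E_\theta[f(E)]+\eps\E_\theta[\phi]\geq\E_\theta[f(E)]$ on $\Theta_1$, as required.

\medskip\noindent\textit{Step 3: perturbations that use $Z$.}
In the remaining case $S=K^0_\mu$ for a finite measure $\mu$ on $\Dbar$. Since \eqref{eq:condition} fails, $\mu$ is not concentrated on $\Delta^\star$, and so $k\geq1$. Fix $s=1/4$. By Lemma~\ref{lem:mixtures}(a) and (c), $S$ is positive and continuous on $\ball$, and it is not of the form $K^s_{\mu''}$ with $\mu''$ on $\Dbar$. Apply Lemma~\ref{lem:separation} to the sets $D_j=\{|\rho|\leq1-1/j\}$. It gives a function $\phi_0$ that vanishes outside $\{|\rho|\leq b\}$ for some $b<1$. Choose $b<b'<b''<1$ and put
\[
\phi=\phi_0+a\,\ind\{|\rho|\leq b''\},
\]
with $a>0$ so small that $\int\phi S\,d\nu<0$. Now $\E_\theta[\phi(\rho)r^s]$ is a continuous function of $\lambda$ alone and is strictly positive on $\Dbar$. For $L\geq1$ define the statistic
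\[
F=\min\{(R/|Z|)^s,L\}=\min\{(r/\xi)^s,L\}.
\]
We claim that $L$ can be chosen so that
\begin{equation}\label{eq:claim}
\E_\theta[\phi(\rho)F]\geq0\quad\text{for all }\theta\in\Theta_1.
\end{equation}

First consider large $|\lambda|$. The ratio $F/\min\{\xi^{-s},L\}$ lies between $\min(1,r^s)$ and $\max(1,r^s)$, and $\xi$ is independent of $(\rho,r)$. So \eqref{eq:claim} holds at $\theta$, for every $L$, if
\begin{equation}\label{eq:large}
\E_\theta[\phi^+\min(1,r^s)]\geq\E_\theta[\phi^-\max(1,r^s)].
\end{equation}
We have $\phi^+=a$ on the set $\{|\rho|\leq b'',\ \lambda^\top\rho\geq b'|\lambda|\}$, whose $\nu$-measure is positive and independent of $\lambda\neq0$. By \eqref{eq:joint} and Chebyshev's association inequality in $r$, the left side of \eqref{eq:large} is at least a positive constant times $e^{-|\lambda|^2/2}\kappa_0(b'|\lambda|)$. Since $\phi^-$ vanishes for $|\rho|>b$ and $\max(1,r^s)\leq e^r$, the right side is at most $\|\phi\|_\infty e^{-|\lambda|^2/2}\kappa_0(b|\lambda|+1)$. By \eqref{eq:growth}, there is a $\Lambda$, independent of $L$, such that \eqref{eq:large} holds for $|\lambda|\geq\Lambda$.

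Next consider $|\lambda|\leq\Lambda$. The distribution of $\xi$ is a Poisson mixture of the $\chi_{k+2j}$, $j\geq0$. For $\chi_p$, the ratio of the moments of orders $-2s$ and $-s$ is the moment of order $-s$ of $\chi_{p-s}$. This decreases in $p$ and is finite at $p=1$. Hence $\E_\theta[\xi^{-2s}]\leq C\,\E_\theta[\xi^{-s}]$ for all $\zeta$. Using $0\leq x-\min(x,L)\leq x^2/L$, we obtain
\[
\E_\theta[\phi F]\geq\E_\theta[\xi^{-s}]\Bigl(\E_\theta[\phi\,r^s]-\frac{C\|\phi\|_\infty}L\,\E_\theta[r^{2s}]\Bigr).
\]
For large $L$, the bracket is positive on the compact set $\Dbar\cap\{|\lambda|\leq\Lambda\}$. This proves \eqref{eq:claim}.

Fix such an $L$ and put $G_0=\psi(f(E)+\eps\phi F)$. The perturbation $\phi F$ is bounded, and $E$ is bounded away from $0$ and $\infty$ where $\phi\neq0$. So $G_0$ is well defined for small $\eps$, and $G_0\leq E+\eps\phi SF+o(\eps)F$ uniformly in the data. By \eqref{eq:claim}, $\E_\theta[f(G_0)]\geq\E_\theta[f(E)]$ on $\Theta_1$. Under the null, $\rho$ is independent of $F$, so
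\[
\E_\theta[G_0]\leq1+\Bigl(\eps\int\phi S\,d\nu+o(\eps)\Bigr)\E_\theta[F],\qquad\theta\in\Theta_0.
\]
The bracket does not depend on $\theta$ and is negative for small $\eps$. Finally, $F\geq\min\{(R/|Z|)^2,1\}\geq B$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:absorb}
For every e-variable $H$ and every $\theta\in\Theta_0$, $\E_\theta[BH]\leq(n+1)\E_\theta[B]$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\geq1$. Let $D=r^2+|Z/\sigma-\zeta|^2$, which is at least $r^2+(|\zeta|-\xi)^2$. By the Cauchy--Schwarz inequality,
\[
r|\zeta|=r\xi+(|\zeta|-\xi)r\leq\sqrt{D\,(\xi^2+r^2)}.
\]
Thus $B|\zeta|^2\leq D$, and so $B\leq(n+D)/(n+|\zeta|^2)$. Let $\theta'$ be the null parameter with the same mean vector as $\theta$ and with variance $\sigma^2(1+1/n)$. Then
\[
(n+D)\frac{dP_\theta}{dP_{\theta'}}\leq(n+1+D)\exp\Bigl(\frac12-\frac D{2(n+1)}\Bigr)\leq2(n+1),
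\]
where the last step is $x\leq e^{x-1}$ at $x=(n+1+D)/(2(n+1))$. Since $\E_{\theta'}[H]\leq1$, it follows that $\E_\theta[BH]\leq2(n+1)/(n+|\zeta|^2)$.

On the other hand, $\xi^2$ is $\chi^2_{k+2J}$ given a Poisson variable $J$ with mean $|\zeta|^2/2$. By Jensen's inequality, $\E_\theta[B]=\E[N/(n+2J)]\geq N/(n+|\zeta|^2)$. The lemma follows because $N\geq2$.
\end{proof}

\section{Approximating priors}
\label{sec:priors}

Mixtures in this appendix are taken with respect to $\sigma$-finite measures.

\begin{lemma}\label{lem:priors}
Let $\pi\neq0$ be a $\sigma$-finite measure on $\Delta^\star$ with $T_\pi<\infty$ almost surely. For $0<\eps\leq1$ there are a mixture $Q^\eps$ of distributions with $\lambda\in\Dbar$ and a mixture $P^\eps$ of null distributions with the following properties. The mass of $P^\eps$ is at most $2/\eps$, we have $P^\eps\geq P^1\neq0$, and $dQ^\eps=J_\eps T_\pi\,dP^\eps$ with $|\log J_\eps|\leq C\eps$. The constant $C$ depends neither on $\eps$ nor on the data.
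\end{lemma}

\begin{proof}
Write $T_\pi=K^0_\mu$, and put $\ell=1+|\lambda|$ and $M=r/\ell+\ell/r$. We first show that
\begin{equation}\label{eq:moment}
\iint M\,e^{r\lambda^\top\rho}\,\chi_N(dr)\,\mu(d\lambda)\leq C\,K^0_\mu(\rho),\qquad\rho\in\ball.
\end{equation}
Let $x\geq0$. Integration by parts gives $\kappa_2(x)=x\kappa_1(x)+N\kappa_0(x)$. Together with $\kappa_1^2\leq\kappa_0\kappa_2$, this implies $\kappa_1(x)\leq(x+\sqrt N)\kappa_0(x)$. As $N\geq2$, integration by parts also gives $\kappa_0(x)\geq x\kappa_{-1}(x)$. The ratio $\kappa_0/\kappa_{-1}=(\log\kappa_{-1})'$ is positive and increasing, so $(1+x)\kappa_{-1}(x)\leq C\kappa_0(x)$.

The inner integral in \eqref{eq:moment} is $\kappa_1(x)/\ell+\ell\kappa_{-1}(x)$ at $x=\lambda^\top\rho$. This expression increases in $x$, and by the above it is at most $C\kappa_0(x)$ for $|\lambda|/2\leq x\leq|\lambda|$. It is therefore always at most $C\kappa_0(\lambda^\top\rho)+C\kappa_0(|\lambda|/2)$. The second term is $\mu$-integrable by Lemma~\ref{lem:mixtures}(a), and $K^0_\mu\geq\int\kappa_0(-|\lambda|)\,d\mu>0$. This proves \eqref{eq:moment}.

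Let $p_{\lambda,t}$ be the density of $(U,V)$ when the effect size is $\lambda$ and $\sigma=1/t$. With $w_\eps(t)=e^{-\eps|\log t|}$, define
\[
q^\eps=\iint p_{\lambda,t}\,w_\eps(t/\ell)\,\frac{dt}t\,\pi(d\lambda),\qquad p^\eps=\int p_{0,t}\,w_\eps(t)\,\frac{dt}t.
\]
Then $p^\eps$ has integral $2/\eps$, and $p^\eps\geq p^1>0$. The substitution $r=tR$ gives, for a constant $a_N$,
\[
q^\eps=a_NR^{-N}\iint w_\eps\Bigl(\frac r{\ell R}\Bigr)e^{r\lambda^\top\rho}\,\chi_N(dr)\,\mu(d\lambda).
\]
The ratio $w_\eps(r/(\ell R))/w_\eps(R)$ lies in $[M^{-\eps},M^\eps]$. By \eqref{eq:moment} and Jensen's inequality,
\[
C^{-\eps}\leq\frac{q^\eps}{a_NR^{-N}w_\eps(R)\,T_\pi}\leq C^\eps.
\]
The same argument for the point mass at zero gives these bounds for $p^\eps$, with $1$ in place of $T_\pi$. So $J_\eps=q^\eps/(T_\pi p^\eps)$ satisfies $|\log J_\eps|\leq C\eps$. If $k=0$, let $Q^\eps$ and $P^\eps$ have densities $q^\eps$ and $p^\eps$.

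If $k\geq1$, multiply both densities by $e^{-R^2/2}\varphi(Z)$, where $\varphi$ is the $\Nor(0,I_k)$ density. This leaves their ratio unchanged, preserves $P^\eps\geq P^1$, and does not increase the mass of $P^\eps$. It remains to check that the results are mixtures of the required kinds. As a function of the data,
\[
p_{\lambda,t}\,e^{-R^2/2}\propto\exp\Bigl(-\frac{(1+t^2)R^2}2+t\lambda^\top U\Bigr)\propto p_{\lambda',t'},\qquad t'=\sqrt{1+t^2},\quad\lambda'=\frac t{t'}\,\lambda.
\]
If $\lambda\in\Delta^\star$ then $\lambda'\in\Dbar$, and if $\lambda=0$ then $\lambda'=0$. The new variance $\sigma'^2=1/t'^2$ is less than one. So $\varphi$ is the mixture of the $\Nor(b,\sigma'^2I_k)$ densities over $b\sim\Nor(0,(1-\sigma'^2)I_k)$, and $p_{\lambda',t'}\varphi$ is a mixture of model densities with effect size $\lambda'$.
\end{proof}

\section{Omitted proofs}
\label{sec:omitted}

\subsection{\texorpdfstring{Proof of Lemma~\ref{lem:complete}}{Proof of Lemma 1}}
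\label{proof:complete}
If $\E_\theta[f(E)]=-\infty$ for all $\theta\in\Theta_1$, then $E$ is inadmissible and we may replace it by the constant $1$. So assume that $\E_{\theta_*}[f(E)]$ is finite for some $\theta_*\in\Theta_1$. If $G\succeq E$ and $G$ differs from $E$ with positive probability, then $(E+G)/2\succeq E$, with strict inequality at $\theta_*$ by strict concavity. This proves the second claim.

For the first, take a sequence $G_j$ that approaches the supremum of $\E_{\theta_*}[f(G)]$ over the convex set of e-variables $G\succeq E$. Every sequence of nonnegative random variables $G_j$ has convex combinations $G_j'$ of $G_j,G_{j+1},\ldots$ that converge almost surely in $[0,\infty]$ \citep[Lemma~A1.1]{delbaen1994}. The limit $G$ is an e-variable by Fatou's lemma. For each $\theta\in\Theta_1$, the variables $f(G_j')^+$ are bounded in $L^{1/(1-\gamma)}(P_\theta)$ by \eqref{eq:utility}, and hence uniformly integrable. Therefore $\E_\theta[f(G)]\geq\limsup_j\E_\theta[f(G_j')]$. By concavity, $G\succeq E$ and $G$ attains the supremum. Any e-variable $G'\succeq G$ attains it too, and so equals $G$ by strict concavity. Thus $G$ is admissible. \qed

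\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:explicit}}{Proof of Theorem 2}}
\label{proof:explicit}
Under the null, $A$ is independent of $B$, and $T$ and $\widetilde T$ have mean one. With Lemma~\ref{lem:absorb}, this shows that $G$ is an e-variable.

We next prove \eqref{eq:beats-T}. Let $\widetilde P_\theta$ have density $B/\E_\theta[B]$ with respect to $P_\theta$, and write $\widetilde\E_\theta$ for its expectation. Dropping $H$ and using concavity of the logarithm gives
\begin{equation}\label{eq:gain}
\E_\theta[\log G]-\E_\theta[\log T]\geq\E_\theta[B]\Bigl(\widetilde\E_\theta[\log(\widetilde T/T)]+\log(1-\eta)\Bigr).
\end{equation}
Since $\eta\leq1/2$, we have $\log(1-\eta)\geq-2\eta$. It therefore suffices to show that $\widetilde\E_\theta[\log(\widetilde T/T)]$ is minimized over $\Theta_1$ at $\theta_1$, and that its value there is at least $8\eta$.

\medskip\noindent\textit{The minimum is at $\theta_1$.}
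By \eqref{eq:joint}, the density of $(A,r)$ with respect to its null distribution is proportional to $g(|\lambda|rA)$. Here $g(x)=e^x$ for the one-sided test, and for the $F$-test $g(x)$ is the average of $e^{xy_1}$ over unit vectors $y\in\R^d$. Let $\bar g(x)=\E_0[g(xA)]=\int e^{x\rho_1}\nu(d\rho)$. A power series with nonnegative coefficients is log-convex as a function of $\log x$. It follows that the kernels $g(xa)$ and $\bar g(xr)$ are totally positive of order two, that is, they have monotone likelihood ratio in either variable. For $g=\exp$ this is immediate.

Put $b_\zeta(r)=\E_\theta[B\mid r]$, the mean of $r^2/(r^2+\xi^2)$ over $\xi$. The likelihood ratio of $\xi$ between $\zeta$ and $0$ is nondecreasing in $\xi$. The quotient $b_\zeta(r)/b_0(r)$ is the mean of this likelihood ratio under the distribution proportional to $\chi_k(d\xi)/(r^2+\xi^2)$. That distribution increases stochastically in $r$, so $b_\zeta/b_0$ is nondecreasing.

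Under $\widetilde P_\theta$, the variable $r$ has density proportional to $\bar g(|\lambda|r)b_\zeta(r)$ with respect to $\chi_N$. For $\theta\in\Theta_1$, the ratio of this density to the one at $\theta_1$ is nondecreasing. Hence $x=|\lambda|r$ is stochastically smallest at $\theta_1$. Given $r$, the density of $A$ is $g(xA)/\bar g(x)$, which increases stochastically in $x$. So the distribution of $A$ under $\widetilde P_\theta$ is also stochastically smallest at $\theta_1$.

Finally, $\widetilde T/T$ is proportional to $\E_{\theta_1}[b_0(r)\mid A]$. This is nondecreasing in $A$, because $b_0$ is increasing and $r$ increases stochastically in $A$. Therefore $\widetilde\E_\theta[\log(\widetilde T/T)]\geq\widetilde\E_{\theta_1}[\log(\widetilde T/T)]$.

\medskip\noindent\textit{The value at $\theta_1$.}
This value is the KL-divergence between the distributions of $A$ under $\widetilde P_{\theta_1}$ and $P_{\theta_1}$. As $0\leq A^2\leq1$, Pinsker's inequality bounds it below by
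\[
2\bigl(\widetilde\E_{\theta_1}[A^2]-\E_{\theta_1}[A^2]\bigr)^2\geq2\Cov_{\theta_1}(A^2,B)^2.
\]
Under $\theta_1$, $|U|^2$ is $\chi^2_{d+2J}$ given a Poisson variable $J$ with mean $\lambda_1^2/2$. Given $J$, the statistics $A^2$ and $B$ are independent beta variables with means $1-m/(N+2J)$ and $1-k/(n+2J)$. Let $J'$ be an independent copy of $J$, and put $W=J+J'$. Then
\[
\Cov_{\theta_1}(A^2,B)=2mk\,\E\left[\frac{(J-J')^2}{(N+2J)(N+2J')(n+2J)(n+2J')}\right]\geq2mk\,\E\left[\frac{(J-J')^2}{(n+W)^4}\right].
\]
Now $\E[(J-J')^2\mid W]=W$, and $W$ is Poisson with mean $\lambda_1^2$. The last expectation thus equals $\lambda_1^2\,\E[(n+1+W)^{-4}]$, which is at least $\lambda_1^2(n+1+\lambda_1^2)^{-4}$ by Jensen's inequality. The covariance is therefore at least $2\sqrt\eta$, and the divergence is at least $8\eta$. With \eqref{eq:gain}, this proves \eqref{eq:beats-T}.

\medskip
For \eqref{eq:matches-H}, note that $G\geq\eta BH/(n+1)$. The variable $r$ is stochastically larger than a variable $r_0\sim\chi_N$, which we take independent of $\xi$. So
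\[
\E_\theta[\log(1/B)]\leq\E[\log(r_0^2+\xi^2)]-\E[\log r_0^2]\leq\log(n+|\zeta|^2).
\]
The last step uses Jensen's inequality and the fact that $\E[\log r_0^2]>0$ for $N\geq2$. \qed

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:rate}}{Proof of Theorem 3}}
\label{proof:rate}
By rescaling we may take $\sigma_n=1$. We begin with the lower bound in (i). Write $\kl(y,x)=y\log(y/x)+(1-y)\log((1-y)/(1-x))$. A $\Beta(a,a')$ variable with mean $y=a/(a+a')$ exceeds $x\in(y,1)$ with probability at most
\begin{equation}\label{eq:beta}
\exp\{-(a+a')\kl(y,x)\}.
\end{equation}
Indeed, writing it as a ratio of gamma variables, Chernoff's bound gives $(1-t(1-x))^{-a}(1+tx)^{-a'}$, and we take $t=(x-y)/(x(1-x))$.

Under $\theta_n$ we have $A\to\sqrt{1-1/v}$ and $B\to(1-\alpha)v/\bar v$ in probability. The limit of $B$ exceeds $1-\alpha$ exactly when $\tau<v$. Under the null, $A^2\sim\Beta(d/2,m/2)$. Hence \eqref{eq:beta} gives
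\begin{align*}
n^{-1}\log(1/p_A)&\geq\frac{1-\alpha}2\log v+o_P(1)=I_{\mathrm{inv}}+o_P(1),\\
n^{-1}\log(1/p_B)&\geq\frac12\Bigl((1-\alpha)\log\frac{\bar v}v+\alpha\log\frac{\bar v}\tau\Bigr)\ind\{\tau<v\}+o_P(1)=I-I_{\mathrm{inv}}+o_P(1).
\end{align*}
Both left sides are nonnegative, so Fatou's lemma and \eqref{eq:H} yield $\liminf_nn^{-1}\E_{\theta_n}[\log H]\geq I$. The loss in \eqref{eq:matches-H} is $O(\log n)$, so the same lower bound holds for $G_n$.

For the upper bounds we use the following consequence of Jensen's inequality. If an e-variable $E$ is a function of some statistic and $P$ is a probability mixture of null distributions, then $\E_\theta[\log E]$ is at most the KL-divergence between the distributions of that statistic under $P_\theta$ and $P$. For $0<v_0\leq\tau_0$, the distribution under which $(U,V)\sim\Nor(0,v_0I_N)$ and $Z\sim\Nor(0,\tau_0I_k)$ independently is such a mixture. The divergence for $(U,V)$ is
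\begin{equation}\label{eq:kl-uv}
\frac N2\Bigl(\log v_0+\frac{1+|\lambda_n|^2/N}{v_0}-1\Bigr).
\end{equation}
An invariant e-variable is a function of $(U,V)$, so the choice $v_0=v$ proves (ii).

For (iii), average $E_n$ over all orthogonal transformations of $Z$. The result is an e-variable and a function of $(U,V,|Z|^2)$. By Jensen's inequality, its expected logarithm under $\theta_n$ is at least the infimum in (iii). For $k\geq2$, the density of $|Z|^2$ under $\theta_n$ is a mixture of chi-square densities that are all bounded by $1/2$. The divergence for $|Z|^2$ is therefore at most the expected negative log-density of $\tau_0\chi^2_k$ at $|Z|^2$. By Stirling's formula, this equals
\begin{equation}\label{eq:kl-z}
\begin{split}
&-\Bigl(\frac k2-1\Bigr)\E_{\theta_n}\Bigl[\log\frac{|Z|^2}k\Bigr]+\frac{k+|\zeta_n|^2}{2\tau_0}+\frac k2\log\tau_0-\frac k2+O(\log k)\\
&\qquad=\frac k2\Bigl(\log\frac{\tau_0}\tau+\frac\tau{\tau_0}-1\Bigr)+o(n).
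\end{split}
\end{equation}
Here we used that $|Z|^2/k\to\tau$ in probability. Its logarithm is uniformly integrable, since $|Z|^2/k$ and its reciprocal have bounded means. Add \eqref{eq:kl-uv} and \eqref{eq:kl-z}, taking $(v_0,\tau_0)=(v,\tau)$ if $\tau\geq v$ and $(v_0,\tau_0)=(\bar v,\bar v)$ otherwise. In both cases the sum is $nI+o(n)$. This proves the first claim in (iii). It also completes (i), because $G_n$ depends on $Z$ only through $|Z|$.

Finally, compare $P_{\theta_n}$ with the null distribution that has the same mean for $Z$ and variance $1+|\lambda_n|^2/n$. The divergence for the full data is $\frac n2\log(1+|\lambda_n|^2/n)$, which proves the second claim in (iii). \qed

\end{document}
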